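# A Short Proof of the Bayes Security Bound for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherubin et al. gave a closed-form bound on the Bayes security of DP-SGD against record-level inference. Their proof approximates a mixture of $2^T$ Gaussians by a single Gaussian and then controls the error. We give a proof with no approximation step. It compares two candidate records with a training run that uses the average of their gradients, and concludes by Jensen's inequality. The argument is self-contained, allows gradients to depend on the current weights, and yields a stronger bound.

## 1 Introduction

An attacker who watches DP-SGD [1] train a model may try to learn which record was used, or the value of one of its attributes. Cherubin et al. [4] treat both threats at once through Bayes security $\beta^*$, which is one minus the best possible advantage. Their main theorem states that

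$$
\beta^*\ \ge\ 1-\operatorname{erf}\!\left(p\,\frac{\Delta_f}{2\sqrt2\,\sigma C}\right)-O\!\left(\frac{\sqrt{pT}}{\sigma}\right). \tag{1}
$$

Here $T$ is the number of steps, $p$ the sampling rate, $\sigma$ the noise multiplier and $C$ the clipping norm. The quantity $\Delta_f\le 2C\sqrt T$ measures how far the secret can move the gradients.

**Gaussian mixtures.** The proof in [4] replaces each of two Gaussian mixtures by a Gaussian. It bounds the error using Pinsker's inequality, a bound on the Kullback–Leibler (KL) divergence of mixtures, and a sum over all sampling patterns. It then applies the triangle inequality and a formula for the total variation between Gaussians. With constants tracked, the last term of (1) comes out as $\sqrt{p(1-p)T}/\sigma$.

**Weight-dependent gradients.** That calculation treats the gradients of the target record as fixed vectors. During training they depend on the weights, and hence on earlier noise.

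**Our approach.** We show the attacker which indices were sampled, so that no mixture arises. We then express the likelihoods of two secrets relative to a run halfway between them. The two likelihood ratios differ only by a sign in the exponent, so their minimum is explicit. This gives:

- A proof of (1) that uses only the Gaussian density, a second moment and Jensen's inequality. It shows that (1) holds with implied constant $1$, even with the erf term deleted (Theorem 3).
- A refinement that is at least as strong as the explicit bound from the proof in [4], for all parameters (Proposition 4). The proof of (1) does not need it.

Both results hold for weight-dependent gradients.

## 2 Background and Preliminaries

### 2.1 DP-SGD

Let $z_1,\dots,z_N$ be the training records. Write $\bar g_t(\theta,z)\in\mathbb R^n$ for the clipped gradient of record $z$ at step $t$ and weights $\theta$. We assume only that $\bar g_t$ is measurable and $\|\bar g_t\|\le C$. Fixed gradients are a special case.

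DP-SGD draws initial weights $\theta_0$. At step $t=1,\dots,T$ it puts each index in a batch $L_t$ independently with probability $p=L/N$, and sets

$$
Y_t=\frac1{\sigma C}\sum_{i\in L_t}\bar g_t(\theta_{t-1},z_i)+Z_t,
\qquad
\theta_t=\theta_{t-1}-\frac{\eta_t\sigma C}{L}\,Y_t. \tag{2}
$$

Here $\eta_t$ is the learning rate and $Z_t\sim\mathcal N(0,I_n)$. The initialization, batches and noise vectors are mutually independent, and independent of the data.

### 2.2 Threat Models

The attacker knows $z_1,\dots,z_{N-1}$ and observes $O=(\theta_0,\dots,\theta_T)$. The goal is to guess a property $S=f(z_N)$ of the last record, called the challenge point. As in [4], $f$ is a bijection from candidate records to secrets, and we write $z^*_s=f^{-1}(s)$. In membership inference, $s$ says which candidate was used. In attribute inference, the candidates agree except in a sensitive attribute, whose value is $s$.

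The sensitivity of the property is

$$
\Delta_f=\sup_{s_0,s_1}\ \sup_{\theta_0,\dots,\theta_{T-1}}
\left(\sum_{t=1}^T\big\|\bar g_t(\theta_{t-1},z^*_{s_1})-\bar g_t(\theta_{t-1},z^*_{s_0})\big\|^2\right)^{1/2}. \tag{3}
$$

For fixed gradients this is exactly the Frobenius distance used in [4]. Clipping gives $\Delta_f\le2C\sqrt T$.

### 2.3 The Bayes security metric

Let $S$ have a discrete prior $\pi$ that is not a point mass. The best guess made without observations fails with probability $1-\max_s\pi_s$. Bayes security [3] compares the attacker's error with this baseline:

$$
\beta^*=\inf_{\pi}\ \inf_{\mathrm{Attacker}}\ \frac{\Pr[\mathrm{Attacker}(\pi,O)\ne S]}{1-\max_s\pi_s}.
$$

The ratio is one minus the generalized advantage of [4].

## 3 Proof Strategy and Main Result

**Looking ahead.** We first reduce the problem to the overlap of two densities. We then write that overlap as the expectation of an exponential, to which Jensen's inequality applies. Appendix A contains the complete proofs.

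### 3.1 Reveal the Batches ...

Let $W=(\theta_0,L_1,\dots,L_T)$. Batches are sets of indices, so the law of $W$ does not depend on the secret. We give the attacker the *transcript* $(W,Y_1,\dots,Y_T)$. By (2), it determines $O$ through a formula that does not involve the secret. Every attack on $O$ is therefore an attack on the transcript.

Let $m^s_t$ be the scaled sum in (2) when $z_N=z^*_s$, viewed as a function of $w$ and $y_1,\dots,y_{t-1}$. Write $\varphi$ for the standard Gaussian density in any dimension. Under secret $s$, the transcript has density

$$
q_s(w,y)=\prod_{t=1}^T\varphi(y_t-m_t^s)
$$

with respect to the law of $W$ times Lebesgue measure. All integrals over transcripts use this measure.

**Proposition 1** (cf. [3, Theorems 1 and 2]). *If $\int\min(q_{s_0},q_{s_1})\ge c$ for all secrets $s_0,s_1$, then $\beta^*\ge c$.*

This reduction is known, and [4] cites it. We include a direct proof.

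### 3.2 ... and Train Halfway

Fix $s_0,s_1$. The *midpoint run* is DP-SGD in which the challenge point, whenever it is sampled, contributes the average of the clipped gradients of $z^*_{s_0}$ and $z^*_{s_1}$. Put

$$
m_t=\frac{m_t^{s_1}+m_t^{s_0}}2,\qquad
u_t=\frac{m_t^{s_1}-m_t^{s_0}}2=\mathbf 1[N\in L_t]\,\frac{d_t}{2\sigma C},
$$

where $d_t=\bar g_t(\theta_{t-1},z^*_{s_1})-\bar g_t(\theta_{t-1},z^*_{s_0})$. The midpoint run has density $q=\prod_t\varphi(y_t-m_t)$ and noise $Z_t=Y_t-m_t$. From now on, $\mathbb E$ denotes expectation in this run. Define

$$
M=\sum_{t=1}^T\langle u_t,Z_t\rangle,\qquad
V=\sum_{t=1}^T\|u_t\|^2 .
$$

**Proposition 2.** $\displaystyle\int\min(q_{s_0},q_{s_1})=\mathbb E\,e^{-|M|-V/2}$.

### 3.3 Bayes Security of DP-SGD

The terms of $M$ are uncorrelated, so $\mathbb EM^2=\mathbb EV$. Jensen's inequality then gives the main result.

**Theorem 3.** *Let $\rho=\sqrt p\,\Delta_f/(2\sigma C)$. Then*

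$$
\beta^*\ \ge\ e^{-\rho-\rho^2/2}\ \ge\ 1-\rho\ \ge\ 1-\frac{\sqrt{pT}}{\sigma}.
$$

*In particular, (1) holds with implied constant $1$.*

**Explicit constants.** The error $\sqrt{p(1-p)T}/\sigma$ from the proof in [4] vanishes as $p\to1$, which statement (1) does not record. Proposition 2 recovers this too, if we integrate over the noise before applying Jensen's inequality.

**Proposition 4.** *With $\rho$ as above,*

$$
\beta^*\ \ge\ 1-\operatorname{erf}\!\left(\frac{\rho}{\sqrt2}\right)
\ \ge\ 1-\operatorname{erf}\!\left(p\,\frac{\Delta_f}{2\sqrt2\,\sigma C}\right)-\frac{\sqrt{p(1-p)T}}{\sigma}.
$$

Thus replacing $p$ by $\sqrt p$ inside the erf in (1) removes the error term, and the resulting bound is never weaker.

## 4 Membership and Attribute Inference

Substituting upper bounds on $\Delta_f$ in Proposition 4 gives a guarantee for each threat.

**Corollary 5.** *Against membership inference,*

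$$
\beta^*\ge1-\operatorname{erf}\!\left(\frac{\sqrt{pT}}{\sqrt2\,\sigma}\right).
$$

*Against attribute inference, suppose that changing the attribute moves the clipped gradient at step $t$ by at most $R_t$, whatever the weights. Then, with $R=(R_1,\dots,R_T)$,*

$$
\beta^*\ge1-\operatorname{erf}\!\left(\frac{\sqrt p\,\|R\|}{2\sqrt2\,\sigma C}\right).
$$

The second bound tends to $1$ as $\|R\|\to0$, whereas the error term in (1) is unaffected by $R$.

**Scope.** The experiments in [4] suggest that the erf term of (1) alone is often an accurate estimate of the advantage when $\sigma\ge1$. For small $p$, neither (1) nor our bounds certify that estimate. Also, our $R_t$ are deterministic bounds. We make no claim about values measured along a single training run.

**Related work.** Apart from [4], the closest work is that of Mahloujifar et al. [7]. For add/remove adjacency, they reduce membership inference to a distance between a Gaussian and a mixture, which they estimate by sampling. They also combine Pinsker's inequality with numerical Rényi accounting. That second route can be made explicit: Pinsker's inequality, the chain rule and convexity of KL divergence, and the Gaussian KL formula together give the linear bound $1-\rho$. The midpoint identity replaces these four tools, and its bounds stay positive for every $\rho$. Ertan and van Dijk [6] obtain a closed-form membership bound from the $\chi^2$ divergence for a different sampling scheme, random allocation.

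Our ingredients have classical sources. Conditioning on the sample is standard in analyses of subsampling; see Balle et al. [2]. Bounding testing errors through an intermediate distribution goes back at least to Shannon, Gallager and Berlekamp [8]. Equation (4) below is the discrete Cameron–Martin–Girsanov formula. In Proposition 4, completing the variance to a constant is a familiar device from martingale central limit theorems. The bound obtained there for fixed batches also follows from Gaussian composition [5, 9], which we do not use.

## 5 Conclusion

The bound of Cherubin et al. can be proved without analyzing a Gaussian mixture, because revealing the batches costs no more than their approximation does. Once the batches are known, the overlap between two secrets has an exact expression in the midpoint run, and a second moment suffices to bound it.

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *ACM CCS*, 2016.

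[2] B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018. arXiv:1807.01647.

[3] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso. Bayes security: A not so average metric. In *IEEE CSF*, 2023. arXiv:2011.03396.

[4] G. Cherubin, B. Köpf, A. Paverd, S. Tople, L. Wutschitz, and S. Zanella-Béguelin. Closed-form bounds for DP-SGD against record-level inference. In *USENIX Security*, 2024. arXiv:2402.14397.

[5] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84(1), 2022. arXiv:1905.02383.

[6] M. B. Ertan and M. van Dijk. Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651, 2026.

[7] S. Mahloujifar, A. Sablayrolles, G. Cormode, and S. Jha. Optimal membership inference bounds for adaptive composition of sampled Gaussian mechanisms. arXiv:2204.06106, 2022.

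[8] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control*, 10(1), 1967.

[9] A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

## A Proofs

### A.1 The main result

**Proof of Proposition 1.** Let $\hat s$ be a most likely secret, and let $a_s(w,y)$ be the probability that the attacker answers $s$ on transcript $(w,y)$. Since $\pi_{\hat s}(1-a_{\hat s})\ge\sum_{s\ne\hat s}\pi_sa_s$, the error probability is

$$
\sum_s\pi_s\int(1-a_s)\,q_s
\ \ge\ \sum_{s\ne\hat s}\pi_s\int\big[(1-a_s)\,q_s+a_s\,q_{\hat s}\big]
\ \ge\ c\,(1-\pi_{\hat s}).
$$

The last step holds because each bracket is at least $\min(q_s,q_{\hat s})$. ∎

**Proof of Proposition 2.** Expanding the square gives $\varphi(z-u)=\varphi(z)\,e^{\langle u,z\rangle-\|u\|^2/2}$. Hence, for every real $\lambda$,

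$$
\prod_{t=1}^T\varphi(y_t-m_t-\lambda u_t)=q\,e^{\lambda M-\lambda^2V/2}. \tag{4}
$$

The left side is $q_{s_1}$ for $\lambda=1$ and $q_{s_0}$ for $\lambda=-1$. So $\min(q_{s_0},q_{s_1})=q\,e^{-|M|-V/2}$, and we integrate. ∎

**Proof of Theorem 3.** Fix $s_0,s_1$. The vector $u_t$ is bounded and is determined by $W,Z_1,\dots,Z_{t-1}$, while $Z_t$ is a standard Gaussian independent of these. The cross terms of $M^2$ therefore have mean zero, and $\mathbb E\langle u_t,Z_t\rangle^2=\mathbb E\|u_t\|^2$. The batch $L_t$ is independent of $\theta_{t-1}$, and hence of $d_t$. Thus

$$
\mathbb EM^2=\mathbb EV=\frac{p}{4\sigma^2C^2}\,\mathbb E\sum_{t=1}^T\|d_t\|^2\le\rho^2 .
$$

In particular $\mathbb E|M|\le\rho$. By Proposition 2 and Jensen's inequality,

$$
\int\min(q_{s_0},q_{s_1})\ \ge\ e^{-\mathbb E|M|-\mathbb EV/2}\ \ge\ e^{-\rho-\rho^2/2}.
$$

Proposition 1 now gives the first inequality of the theorem. The second is trivial for $\rho\ge1$, and otherwise follows from $-\ln(1-\rho)\ge\rho+\rho^2/2$. The third follows from $\Delta_f\le2C\sqrt T$. Subtracting the nonnegative erf term gives (1). ∎

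### A.2 Explicit constants

**Proof of Proposition 4.** Fix $s_0,s_1$, and let $r_t$ be the supremum of $\|d_t\|$ over $\theta_{t-1}$. Each term of (3) involves its own weight vector, so $\sum_tr_t^2\le\Delta_f^2$. Put

$$
v=\sum_{t=1}^T\mathbf 1[N\in L_t]\,\frac{r_t^2}{4\sigma^2C^2}.
$$

Then $v$ is a function of $W$, with $V\le v$ and $\mathbb Ev\le\rho^2$.

Let $M'=M+\sqrt{v-V}\,\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of the run. (For fixed gradients, $V=v$ and $M'=M$.) Integrating over $\xi$ gives, for every real $\lambda$,

$$
\mathbb E\big[e^{\lambda M'-\lambda^2v/2}\,\big|\,W,Y\big]=e^{\lambda M-\lambda^2V/2}. \tag{5}
$$

For each $w$, the left side of (4) integrates to $1$ in $y$, as one sees by integrating $y_T,\dots,y_1$ in turn. So the right side of (5) has mean $1$ given $W$. Hence $\mathbb E[e^{\lambda M'}\mid W]=e^{\lambda^2v/2}$, which means that $M'\sim\mathcal N(0,v)$ given $W$.

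Now use (5) with $\lambda=\pm1$. The mean of a minimum is at most the minimum of the means, so

$$
\mathbb E\big[e^{-|M|-V/2}\,\big|\,W\big]
\ \ge\ \mathbb E\big[e^{-|M'|-v/2}\,\big|\,W\big]
=2\int_0^\infty\varphi(x+\sqrt v)\,dx
=1-\operatorname{erf}\sqrt{v/2}.
$$

The right side is convex and decreasing in $v$. By Jensen's inequality, its mean is at least $1-\operatorname{erf}(\rho/\sqrt2)$. Propositions 1 and 2 give the first claimed inequality.

For the second, the function $x\mapsto\operatorname{erf}(x/\sqrt2)$ has slope $2\varphi(x)<1$. Therefore

$$
\operatorname{erf}\!\left(\frac\rho{\sqrt2}\right)\le\operatorname{erf}\!\left(\frac{\sqrt p\,\rho}{\sqrt2}\right)+(1-\sqrt p)\,\rho .
$$

Finally, $\sqrt p\,\rho/\sqrt2=p\Delta_f/(2\sqrt2\,\sigma C)$, while $1-\sqrt p\le\sqrt{1-p}$ and $\rho\le\sqrt{pT}/\sigma$. ∎
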